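# Critical Traces and Exact Learning of $\mathcal{ELI}$ Queries under $\mathcal{EL}$ and DL-Lite Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the exact learnability of $\mathcal{ELI}$ queries (ELIQs) extends beyond the core dialects of DL-Lite. We exhibit a fixed $\mathcal{EL}$ ontology under which ELIQs cannot be learned with membership and equivalence queries of polynomial total size, even if hypotheses may be arbitrary conjunctive queries. This answers a question of Funk, Jung, and Lutz. We also isolate an obstacle to learning, the *ambiguity* of an ontology. For *one-way* ontologies, which include normal forms of $\mathcal{EL}^r$ and $\text{DL-Lite}^{\mathcal H}_{\mathrm{horn}}$ ontologies, we learn ELIQs in time polynomial in the usual parameters and the ambiguity, whether or not finite frontiers exist. For a fixed one-way ontology with single inheritance among its existential fillers, and a signature with a spare role name, we obtain a decidable dichotomy. Either ELIQs are learnable in polynomial time with only membership queries, or some ELIQs of size $O(n^3)$ have no unique characterization of size $2^{o(n)}$.

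## 1 Introduction

An ontology-mediated query combines a database query with background knowledge, often written in a description logic of the DL-Lite or $\mathcal{EL}$ family. Formulating such a query requires expertise in both logic and the domain. Angluin's framework of exact learning [1] separates the two. A learner shows data examples (*membership queries*) and hypotheses (*equivalence queries*) to a domain expert, who only has to judge them.

Funk, Jung, and Lutz [5] proved that $\mathcal{ELI}$ queries (ELIQs) are learnable in polynomial time under $\text{DL-Lite}^{\mathcal H}$ ontologies. Their learner repeatedly moves to a member of the *frontier* of its hypothesis, a complete set of least general generalizations. Beyond DL-Lite, frontiers can be exponential [5] or infinite [7]. This does not rule out other algorithms, and whether ELIQs are efficiently learnable under $\mathcal{EL}$ ontologies was left open in [4].

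The aim of this paper is to answer that question and to explain when large frontiers are a real obstacle. To drop a concept name from a query in a least general way, one has to spell out the anonymous successors that it generated. If these successors re-derive the dropped name, they must be weakened in turn, and so on. We call the paths along which this happens *critical traces*. The *ambiguity* of an ontology counts the critical traces that share a sequence of roles. Our results are as follows.

1. **A lower bound for $\mathcal{EL}$** (Theorem 3). Under one fixed $\mathcal{EL}$ ontology, ELIQs are not polynomial query learnable with membership and equivalence queries. This holds even with conjunctive queries (CQs) as hypotheses, and it needs no complexity assumption.

2. **An algorithm that does not need finite frontiers** (Theorem 1). Under *one-way* ontologies, ELIQs are learnable with membership and equivalence queries in time polynomial in the usual parameters and the ambiguity. This gives polynomial time for $\text{DL-Lite}^{\mathcal H}_{\mathrm{horn}}$ with $\mathcal{ELI}$ concepts on right-hand sides. If the ontology and signature are fixed, membership queries suffice.

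3. **A dichotomy** (Theorem 2). Fix a one-way ontology with *single inheritance* and a signature containing a role name that the ontology does not use. Then polynomial ambiguity, polynomial time learnability with only membership queries, and the existence of polynomial size unique characterizations are equivalent and decidable.

Both lower bounds rest on a gadget that we call a *mask*. A small example can test exponentially many critical traces at once by merging them. A mask uses inverse roles in the target query to make every such example positive, and hence uninformative.

The appendix contains all proofs not given in the main text.

**Related Work.** Frontier-based learning of ELIQs is due to ten Cate and Dalmau [2] and was extended to DL-Lite in [5]. We take the outer loop of our algorithm and the idea of compensation from these papers. The idea of letting a counterexample guide generalization is from [6], which treats a restriction of $\text{DL-Lite}^{\mathcal F}_{\mathrm{horn}}$, a dialect without role inclusions. Under $\mathcal{EL}^r$ ontologies, $\mathcal{EL}$ queries and symmetry-free ELIQs are polynomial time learnable [4]. The same paper proves a lower bound using a growing family of $\mathcal{ELI}$ ontologies, a logic in which reasoning is ExpTime-complete. See [3] for an account of this line of work.

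Jung et al. [7] give exponential size characterizations of ELIQs under $\mathcal{ALCHI}$ ontologies. Theorem 2 shows that polynomial size is impossible even under a fixed $\mathcal{EL}$ ontology. Our growth analysis uses the classical ambiguity criterion for finite automata [9]. Queries that descend into the universal model and climb back up appear in the hardness proof of [8].

## 2 Preliminaries

**Ontologies.** Roles, $\mathcal{ELI}$ concepts, ABoxes, and interpretations are defined as in [5]. Unless stated otherwise, an ontology $\mathcal O$ is a finite set of axioms in the *normal form*
$$A_1\sqcap A_2\sqsubseteq B,\quad A_1\sqcap A_2\sqsubseteq\bot,\quad A\sqsubseteq\exists R.B,\quad \exists R.A\sqsubseteq B,\quad R\sqsubseteq S,$$
where $A,A_i,B$ are concept names or $\top$ and $R,S$ are possibly inverse roles. We write $C\sqsubseteq_{\mathcal O}D$ for entailed subsumption. By $\sqsubseteq^*$ we denote the closure of the role inclusions under reflexivity, transitivity, and inverting both sides.

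A role $R$ is *forward* if $\mathcal O$ contains some $\exists R.A\sqsubseteq B$ with $A\neq\top$. We call $\mathcal O$ *one-way* if every forward role is a role name $r$ that occurs in no role inclusion and in no axiom of the form $A\sqsubseteq\exists r^-.B$. Two standard logics are covered (Appendix A).

- $\mathcal{EL}^r$ is $\mathcal{EL}$ with range restrictions. Naming all subconcepts gives a one-way ontology, without affecting polynomial learnability or characterizability.
- $\text{DL-Lite}^{\mathcal H}_{\mathrm{horn}}$ has role inclusions and axioms $B_1\sqcap\dots\sqcap B_k\sqsubseteq C$, where the $B_i$ are concept names, $\top$, or of the form $\exists R.\top$, and $C$ is an $\mathcal{ELI}$ concept or $\bot$. Its normal form has no forward roles.

We do not consider functionality or role disjointness.

**Queries and learning.** All objects use a finite signature $\Sigma\supseteq\mathsf{sig}(\mathcal O)$ known to the learner, and all CQs are unary. An ELIQ is an $\mathcal{ELI}$ concept viewed as a tree-shaped CQ, and $q_z$ is the subtree of $q$ at variable $z$. An *example* $(\mathcal A,a)$ *satisfies* $q$ if $\mathcal A,\mathcal O\models q(a)$. We also view an ELIQ, with its root, as an example.

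The target $q_T$ is an ELIQ that is satisfiable w.r.t. $\mathcal O$. An example is *positive* if it satisfies $q_T$, and a membership query asks whether this is so. An equivalence query submits an ELIQ, or a CQ in the case of *CQ-equivalence queries*. It returns "yes" or an example on which hypothesis and target disagree.

*Polynomial time learnability* means that, at every moment, the time used is polynomial in the sizes of $\mathcal O$, $\Sigma$, $q_T$, and the largest counterexample so far. *Polynomial query learnability* imposes this bound only on the total size of the queries. A set of labeled examples *uniquely characterizes* $q$ if $q$ is, up to equivalence w.r.t. $\mathcal O$, the only ELIQ consistent with it.

**Types and universal models.** Let $\mathcal O$ be one-way. We identify a set of concept names with its conjunction. For satisfiable $C$, let $\mathsf{tp}(C)$ be the set of concept names that subsume $C$ w.r.t. $\mathcal O$. Such sets are called *types*, and they are closed under intersection. Put
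$$\mathsf{out}(R,t)=\{B\in\Sigma\mid \exists S.A\sqsubseteq B\in\mathcal O,\ R\sqsubseteq^*S,\ A\in t\cup\{\top\}\}.$$
This set is monotone in $t$, and *it does not depend on $t$ unless $R$ is forward*. A triple $(t,R,t')$ is *compatible* if $\mathsf{out}(R,t')\subseteq t$ and $\mathsf{out}(R^-,t)\subseteq t'$.

The *label* $\tau(d)$ of an element $d$ is its set of concept names. An ABox is *saturated* if all labels are types and all edges are compatible with the labels of their endpoints. Every model of $\mathcal O$ has these two properties. A satisfiable ABox becomes saturated when all entailed concept assertions are added.

Each axiom $A\sqsubseteq\exists R.B$ with $B\sqcap\exists R^-.\top$ satisfiable gives an *$R$-filler* $t'=\mathsf{tp}(B\sqcap\exists R^-.\top)$. A type $t$ *generates* $(R,t')$ if $A\in t\cup\{\top\}$. The pair is a *successor* of $t$ if, in addition, $t$ generates no $(R,t'')$ with $t'\subsetneq t''$. A *trace* is a sequence $t_0R_1t_1\cdots R_mt_m$ in which each $(R_i,t_i)$ is a successor of $t_{i-1}$. Its *role word* is $R_1\cdots R_m$.

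The *universal model* $\mathcal U_{\mathcal A}$ of a saturated ABox $\mathcal A$ adds an *anonymous* element $aR_1t_1\cdots R_mt_m$ with label $t_m$ for every individual $a$ and trace $\tau(a)R_1t_1\cdots R_mt_m$ with $m\ge1$. It adds the edges $R(d,dRt)$ and is closed under $\sqsubseteq^*$. Other satisfiable ABoxes are saturated first.

**Lemma 1.** *Let $\mathcal O$ be one-way.*

1. *Satisfiability, saturation, and $\mathsf{tp}$ are computable in polynomial time.*
2. *$\mathcal U_{\mathcal A}$ is a model of $\mathcal A$ and $\mathcal O$. Every homomorphism from $\mathcal A$ to a model of $\mathcal O$ extends to $\mathcal U_{\mathcal A}$.*
3. *If $r$ is forward and $r(d,e)\in\mathcal U_{\mathcal A}$, then $r(d,e)\in\mathcal A$ or $e=drt$ for some $t$.*

Thus a satisfiable example $(\mathcal A,a)$ satisfies a CQ $q$ iff there is a *match*, that is, a homomorphism from $q$ to $\mathcal U_{\mathcal A}$ that sends the answer variable to $a$.

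## 3 Critical Traces

A *context* for a trace $t_0r_1t_1\cdots r_mt_m$ is a concept with a hole
$$C[X]=c_0\sqcap\exists r_1.(c_1\sqcap\cdots\exists r_{m-1}.(c_{m-1}\sqcap\exists r_m.X)\cdots),\qquad c_i\subseteq t_i.$$

**Definition 1.** A trace $t_0r_1t_1\cdots r_mt_m$ with $m\geq1$ is *critical* if all $r_i$ are forward and some context satisfies
$$C[t_m]\sqsubseteq_{\mathcal O}t_0\quad\text{and}\quad C[\top]\not\sqsubseteq_{\mathcal O}t_0.$$
The *ambiguity* $\mathsf{amb}_{\mathcal O}(n)$ is the largest number of critical traces with the same first type and the same role word of length at most $n$. It is $1$ if there are no such traces.

**Example 1.** The ontology $\mathcal O_1=\{A\sqsubseteq\exists r.A,\ \exists r.A\sqsubseteq A\}$ does not admit finite frontiers [7]. It has critical traces of every length, but ambiguity $1$. The ontology
$$\mathcal O_2=\{A\sqsubseteq\exists r.A_0,\ A\sqsubseteq\exists r.A_1,\ A_0\sqsubseteq A,\ A_1\sqsubseteq A,\ \exists r.A\sqsubseteq A\}$$
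has ambiguity $2^n$. If its last axiom is replaced by $\exists r.A\sqsubseteq B$, there are still exponentially many traces, but none is critical.

Critical traces are recognized by a finite graph. Its vertices are the triples of types $(t,c,c')$ with $c,c'\subseteq t$, and a vertex is *initial* if $c\neq t=c'$. For forward $r$, there is an $r$-edge from $(t,c,c')$ to $(t_1,c_1,c_1')$ if

- $(r,t_1)$ is a successor of $t$,
- $(c,r,c_1)$ is compatible, and
- $c\sqcap\exists r.c_1'\sqsubseteq_{\mathcal O}c'$.

A path *spells* the trace formed by its first components and its roles. A *fork* is a vertex, reachable from an initial vertex, at which two closed paths have the same role word but spell different traces.

**Lemma 2.** *If a one-way ontology $\mathcal O$ has a fork, then $\mathsf{amb}_{\mathcal O}(n)=2^{\Omega(n)}$. Otherwise $\mathsf{amb}_{\mathcal O}$ is bounded by a polynomial that depends on $\mathcal O$ and $\Sigma$. The existence of a fork is decidable in polynomial space.*

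## 4 Learning ELIQs under One-Way Ontologies

In this section, $n$ is the number of variables of $q_T$. The learner does not know $n$.

**Theorem 1.** *Under one-way ontologies, ELIQs can be learned*

1. *with membership and equivalence queries, in time polynomial in $\mathsf{amb}_{\mathcal O}(n)$ and the sizes of $\mathcal O$, $\Sigma$, $q_T$, and the largest counterexample so far;*
2. *with only membership queries, in time polynomial in $\mathsf{amb}_{\mathcal O}(n)$, $2^{|\Sigma|}$, and the sizes of $\mathcal O$ and $q_T$.*

An ontology without forward roles has ambiguity $1$. With the translation in Appendix A, we obtain the following.

**Corollary 1.** *ELIQs are polynomial time learnable under $\text{DL-Lite}^{\mathcal H}_{\mathrm{horn}}$ ontologies with membership and equivalence queries.*

Call an ELIQ *minimal* if it is saturated and positive, and deleting any proper subtree destroys positivity. The next two lemmas adapt arguments of [2, 5].

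**Lemma 3.** *There is a procedure $\mathsf{treeify}$ that uses membership queries to turn a saturated positive example into a minimal ELIQ satisfied by that example. It runs in time polynomial in $n$ and the size of the example.*

**Lemma 4.** *Let $p$ be minimal. Every match of a positive ELIQ in $\mathcal U_p$ has all variables of $p$ in its image. Moreover, every sequence of minimal ELIQs with $p_i\sqsubseteq_{\mathcal O}p_{i+1}\not\sqsubseteq_{\mathcal O}p_i$ has length at most $n(2n|\Sigma|+1)$.*

**The generalize subroutine.** The input is a minimal ELIQ $p$ with root $x_0$ and a set $\Theta$ of types. For a non-root variable $y$ of $p$, let $R_y$ be the role that leads to $y$ from its parent. The subroutine maintains a finite set $E$ of *expanded* elements of $\mathcal U_p$. It builds two ABoxes $\mathcal G_E\subseteq\mathcal G_E^+$, which approximate a possibly infinite frontier from both sides.

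**Step 1: Generalize.** We first build a *skeleton*. Each skeleton node $v$ lies *over* an element $v^\downarrow$ of $\mathcal U_p$ and is labeled with a type $\lambda(v)\subseteq\tau(v^\downarrow)$. All choices are made in a fixed deterministic way.

(A) For every variable $x$ of $p$ and $\theta\in\Theta$ with $\tau(x)\not\subseteq\theta$, add a *weak node* $\langle x,\theta\rangle$ over $x$. Its label is a maximal type $\lambda$ with $\tau(x)\cap\theta\subseteq\lambda\subsetneq\tau(x)$.

(B) For every variable $x$ of $p$ with child $y$, add a *cut node* $[x,y]$ over $x$ with label $\tau(x)$. Give it an $R_y$-edge to every skeleton node $v$ over $y$ such that $(\tau(x),R_y,\lambda(v))$ is compatible.

(C) Proceeding top-down, consider every $d\in E$, every anonymous child $e=drt$ with $r$ forward, and every $\theta'\in\Theta$. Let $V$ be the set of weak nodes $\langle d,\theta\rangle$ with $(\theta,r,\theta')$ compatible. If $\mathsf{out}(r,t)\not\subseteq\lambda(v)$ for some $v\in V$, add a weak node $\langle e,\theta'\rangle$ over $e$, with an $r$-edge from every node in $V$. Its label is a maximal type $\lambda$ such that
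$$t\cap\theta'\subseteq\lambda\subseteq t\quad\text{and}\quad\mathsf{out}(r,\lambda)\subseteq\lambda(v)\text{ for all }v\in V.$$

The label in (C) exists because $\mathsf{out}(r,t\cap\theta')\subseteq\tau(d)\cap\theta\subseteq\lambda(\langle d,\theta\rangle)$. It is a proper subset of $t$. The new edges are compatible because $\mathsf{out}(r^-,\emptyset)\subseteq t\cap\theta'$.

**Step 2: Compensate.** Consider every skeleton node $v$ and edge $S(v^\downarrow,e)$ of $\mathcal U_p$, with $S$ possibly inverse, such that $(\lambda(v),S,\tau(e))$ is compatible. Skip the case that $v=[x,y]$, $e=y$, and $S\sqsubseteq^*R_y$. Add a fresh copy of $p$, extended by the path to $e$ if $e$ is anonymous, and an $S$-edge from $v$ to the copy of $e$.

The result is the saturated ABox $\mathcal G_E$. Its *roots* are the skeleton nodes over $x_0$. Each copy of $e$ satisfies all ELIQs that hold at $e$ in $\mathcal U_p$.

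**Step 3: Overapproximate.** Let $\mathcal K$ be the ABox whose individuals are the labels in $\mathcal G_E$ and the types $t\cap\theta$, where $t$ is a filler or a label in $p$ and $\theta\in\Theta$. Each individual is labeled with itself, and all compatible edges are present.

Call $d\notin E$ *open* if some weak node lies over it. The *stub* of an open $d$ is a fresh copy $\mathcal K_d$ of $\mathcal K$, with all compatible forward edges from weak nodes over $d$ into $\mathcal K_d$. Adding all stubs to $\mathcal G_E$ gives the saturated ABox $\mathcal G_E^+$.

Starting with $E=\emptyset$, $\mathsf{generalize}(p,\Theta)$ repeats the following.

1. If $(\mathcal G_E,v)$ is positive for some root $v$, return it.
2. If $(\mathcal G_E^+,v)$ is positive for no root $v$, fail.
3. Otherwise fix such a root. Add the stubs to $\mathcal G_E$ one by one until the example becomes positive. Add to $E$ the element whose stub came last.

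**Example 2.** Take $\mathcal O_1$, $p=A$, and $\Theta=\{\emptyset,\{A\}\}$. The skeleton is an unlabeled $r$-path of length $|E|$, and Step 2 gives every node but the first an $r$-predecessor in $A$. The stub continues the path into a loop. For $q_T=\exists r.\exists r.\top$, the subroutine returns after two expansions. For $q_T=A$, it fails at once.

**Lemma 5.** *For every root $v$, there is a homomorphism from $\mathcal G_E$ to $\mathcal U_p$ sending $v$ to $x_0$, and $(\mathcal G_E,v)$ does not satisfy $p$.*

**Lemma 6.** *Suppose that $\Theta$ contains all labels of some model of $\mathcal O$ in which an element satisfies $q_T$ but not $p$. Then $\mathsf{generalize}(p,\Theta)$ does not fail.*

**Lemma 7.** *The subroutine makes at most $n^2\cdot\mathsf{amb}_{\mathcal O}(n)$ expansions. It runs in time polynomial in this number, $\|\mathcal O\|$, $|\Sigma|$, and $|\Theta|$.*

*Proof of Theorem 1.* We first find a saturated positive *seed*. For Point 1, if $\bot$ does not occur in $\mathcal O$, take one individual with all assertions over $\Sigma$. Otherwise submit an unsatisfiable hypothesis and saturate the counterexample. For Point 2, take the ABox of all types with all compatible edges and try each individual. Every model of $\mathcal O$ maps into this ABox, so one individual is positive.

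Put $p:=\mathsf{treeify}(\text{seed})$ and repeat
$$p:=\mathsf{treeify}(\mathsf{generalize}(p,\Theta)).$$
For Point 1, begin each round with an equivalence query for $p$, and stop on "yes". Since $p\sqsubseteq_{\mathcal O}q_T$, a counterexample $(\mathcal A,a)$ satisfies $q_T$ but not $p$. Let $\Theta$ consist of the labels in the saturation of $\mathcal A$ and all fillers. By Lemma 6, applied to $\mathcal U_{\mathcal A}$, the subroutine succeeds.

For Point 2, let $\Theta$ be the set of all types and stop when the subroutine fails. By Lemma 6, $p$ is then equivalent to $q_T$.

By Lemmas 3 and 5, every round strictly generalizes $p$. Lemma 4 bounds the number of rounds, and Lemmas 3 and 7 bound their cost. ∎

## 5 Uniquely Characterizing ELIQs

We say that $\mathcal O$ has *single inheritance* if, for every forward role $r$, no $r$-filler includes two $\subseteq$-incomparable $r$-fillers. Both $\mathcal O_1$ and $\mathcal O_2$ have this property.

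**Theorem 2.** *Fix a one-way ontology $\mathcal O$ with single inheritance and a signature $\Sigma$ containing a role name not used in $\mathcal O$.*

1. *If $\mathcal O$ has no fork, then ELIQs are polynomial time learnable under $\mathcal O$ with only membership queries. Every satisfiable ELIQ then has a unique characterization of polynomial size.*
2. *If $\mathcal O$ has a fork, then there are satisfiable ELIQs of size $O(n^3)$ all of whose unique characterizations have size $2^{\Omega(n)}$. ELIQs are then not polynomial query learnable with only membership queries.*

*Which case applies is decidable in polynomial space.*

The membership queries that a learner asks on target $q$, together with $q$ itself as a positive example, uniquely characterize $q$. So Point 1 follows from Theorem 1 and Lemma 2, and it needs neither single inheritance nor the spare role. For Point 2 it suffices to bound characterizations from below.

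**Masks.** Let $s$ be a role name not used in $\mathcal O$. Take satisfiable $\mathcal{ELI}$ concepts $G$ (the *guard*) and $Q_1,\dots,Q_k$ (the *detectors*) that do not use $s$. Assume $G\not\sqsubseteq_{\mathcal O}Q_j$ for all $j$, and $Q_i\not\sqsubseteq_{\mathcal O}Q_j$ for $i\neq j$. Put $D_j=\exists s^-.\exists s.Q_j$ and $D=D_1\sqcap\dots\sqcap D_k$, and let $D_{-j}$ be $D$ without the conjunct $D_j$. The *mask* is
$$M[X]=\exists s.(G\sqcap D_{-1})\sqcap\dots\sqcap\exists s.(G\sqcap D_{-k})\sqcap\exists s.(X\sqcap D).$$

**Lemma 8.** *Let $\mathcal O$ be a one-way ontology or an $\mathcal{EL}$ ontology.*

1. *In any interpretation, an element that satisfies $M[X]$ but not $M[G]$ has an $s$-successor that satisfies $X\sqcap D$, but neither $G$ nor any detector.*
2. *Let $X,Y$ be $\mathcal{ELI}$ concepts without $s$, where $X$ is satisfiable and is subsumed by no detector. Then $M[X]$ is satisfiable, and $M[X]\sqsubseteq_{\mathcal O}M[Y]$ implies $X\sqsubseteq_{\mathcal O}Y$.*

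We use the first type of a family of critical traces as the guard. The detectors fire when two of these traces end in the same element. The following lemma, together with Lemma 2, completes the proof of Theorem 2.

**Lemma 9.** *Under the assumptions of Theorem 2, for every $n$ there is a satisfiable ELIQ of size $O(n^3)$ all of whose unique characterizations have size $\Omega(\sqrt{\mathsf{amb}_{\mathcal O}(n)})$.*

## 6 Non-Learnability under $\mathcal{EL}$ Ontologies

**Theorem 3.** *There is an $\mathcal{EL}$ ontology $\mathcal O^*$ under which ELIQs over a fixed signature are not polynomial query learnable with membership and CQ-equivalence queries.*

Lemma 9 does not suffice here. The oracle must now refute every hypothesis with an uninformative counterexample. That counterexample must also be small, since the learner's budget grows with it.

The ontology $\mathcal O^*$, which we do not normalize, consists of the following axioms for $b\in\{0,1\}$ and $K\in\{L_0,L_1,Z\}$:
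$$\begin{aligned}
&(1)\ \ K\sqsubseteq\exists r.(K\sqcap B_0)\sqcap\exists r.(K\sqcap B_1) &&(2)\ \ \exists r.K\sqsubseteq K\\
&(3)\ \ L_b\sqsubseteq A_b &&(4)\ \ \exists o.Z\sqsubseteq Z\\
&(5)\ \ Z\sqcap\exists o.L_b\sqsubseteq F &&(6)\ \ Z\sqcap\exists o.(A_b\sqcap F)\sqsubseteq F\\
&(7)\ \ Z\sqcap F\sqsubseteq\exists o.(Z\sqcap F\sqcap A_0\sqcap A_1).
\end{aligned}$$
The signature has one further role name $s$. If targets must use only symbols of the ontology, as in [5], add the tautology $\exists s.\top\sqsubseteq\top$. We call $L_0,L_1,Z$ *modes* and $A_0,A_1$ *letters*.

Fix $n\ge 1$. Let $T_{ij}$ be $A_0\sqcap A_1$ if $i\neq j$ and $\top$ if $i=j$. For $u,w\in\{0,1\}^n$, define
$$\begin{aligned}
P[C_1,\dots,C_n]&=\exists o.(C_1\sqcap\exists o.(C_2\sqcap\cdots\exists o.(C_n\sqcap F)\cdots)),\\
\Gamma[C_1,\dots,C_n]&=\mathop{\sqcap}_{1\le j\le n}P[C_1\sqcap T_{1j},\dots,C_n\sqcap T_{nj}],\\
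W_u&=\exists r.(B_{u_1}\sqcap\cdots\exists r.(B_{u_n}\sqcap\exists r.\top)\cdots),\\
X_u&=\Gamma[W_u,\dots,W_u]\sqcap P[W_u\sqcap A_{u_1},\dots,W_u\sqcap A_{u_n}],\\
Y_w&=\Gamma[L_{w_1},\dots,L_{w_n}],\qquad N=\Gamma[Z,\dots,Z].
\end{aligned}$$
The guard is $G=Z\sqcap F$. The detectors are $\exists o^i.J_j$ for $1\le i,j\le n$, where exponents denote nesting and
$$J_j=\exists r^{n+1}.\big(\exists (r^-)^{n+1-j}.B_0\sqcap\exists (r^-)^{n+1-j}.B_1\big).$$
The targets are the $2^n$ ELIQs $q_u=M[X_u]$.

Every mode implies every $W_u$. Hence $G\sqsubseteq_{\mathcal O^*}X_u$ for all $u$, and $Y_w\sqsubseteq_{\mathcal O^*}X_u$ whenever $u$ and $w$ agree in some position. So the example $M[Y_w]$ satisfies all targets but at most one. Let $\mathcal N$ be the example $M[N]$, extended by a disconnected individual that has all concept names and all loops. The targets and these examples have size $O(n^5)$.

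**Lemma 10.**

1. *An example with $m$ individuals satisfies at most $m^2$ targets, or all but at most one.*
2. *$\mathcal N$ satisfies no target.*
3. *A CQ that is satisfied by all examples $M[Y_w]$ is satisfied by $\mathcal N$.*

*Proof of Theorem 3.* The oracle answers a membership query with "yes" iff the example satisfies all but at most one of the $2^n$ targets. Given a hypothesis, it returns an example $M[Y_w]$ that does not satisfy the hypothesis, if there is one. Otherwise it returns $\mathcal N$.

By Lemma 10, the answer to a query of size $m$ is wrong for at most $m^2$ targets. After queries of total size $\ell$, at least $2^n-\ell^2$ targets are therefore consistent with all answers.

Targets and counterexamples have size $O(n^5)$, so a polynomial query learner keeps $\ell$ polynomial in $n$. For large $n$ it stops while at least two targets remain. Treating its output as a further hypothesis gives an example that separates the output from all targets but at most one. The output is thus wrong for some remaining target. ∎

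## 7 Outlook

Theorem 2 classifies ontologies only for learning with membership queries. We do not know which ontologies with forks become learnable once equivalence queries are allowed. Single inheritance is used only to ensure that the guard implies no detector, and the classification without it is open. It would also be interesting to admit role inclusions between forward roles, and to determine whether Theorem 3 persists for hypothesis languages richer than CQs.

## A Proofs for Section 2

*Proof of Lemma 1.* For Point 2, let $(R,t')$ be a successor of $t$. Since $t\sqsubseteq_{\mathcal O}\exists R.t'$, we have $\mathsf{out}(R,t')\subseteq t$. As $\mathcal O$ is one-way, $R^-$ is not forward, so $\mathsf{out}(R^-,t)=\mathsf{out}(R^-,\emptyset)\subseteq t'$. Thus all generated edges are compatible, and $\mathcal U_{\mathcal A}$ satisfies the axioms $\exists S.A\sqsubseteq B$. The other axioms hold by construction. A homomorphism extends along traces because $t\sqsubseteq_{\mathcal O}\exists R.t'$.

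Point 3 is immediate from the definition of one-way ontologies.

For Point 1, keep a set of concept names, possibly with $\bot$, for each individual and for each axiom $\alpha=A\sqsubseteq\exists R.B$. Start with the asserted names and with $L_\alpha=\{B\}\cup\mathsf{out}(R^-,\emptyset)$, and regard $\top$ as a member of every set. Close the sets under the conjunctive axioms and under $\mathsf{out}$ along ABox edges. Whenever a set contains the left-hand side of $\alpha$, add $\mathsf{out}(R,L_\alpha)$ to it, and also $\bot$ if $\bot\in L_\alpha$.

This is sound and takes polynomial time. If no individual receives $\bot$, recursively attaching witnesses labeled $L_\alpha$ gives a model, by the argument for Point 2. So the procedure is complete. ∎

**Normal forms.** For an $\mathcal{EL}^r$ ontology, introduce a name $X_C$ with $X_C\equiv C$ for every $\mathcal{EL}$ subconcept $C$. Replacing $X_C$ by $C$ translates queries and examples back with polynomial overhead, so the two learning problems are equivalent, as are the two characterization problems.

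For a $\text{DL-Lite}^{\mathcal H}_{\mathrm{horn}}$ ontology $\mathcal O$, define names in this way for the subconcepts of left-hand sides. For the remaining subconcepts, add only the axioms that decompose $X_C\sqsubseteq C$, as in [5]. The result $\mathcal O'$ has no forward roles and entails $\mathcal O$ and all $X_C\sqsubseteq C$. Interpreting each $X_C$ as $C$ expands any model of $\mathcal O$ to a model of $\mathcal O'$.

Let $\widehat{\mathcal A}$ arise from $\mathcal A$ by replacing each assertion $X_C(b)$ with a copy of $C$ rooted at $b$. By these properties, $\mathcal A,\mathcal O'\models q_T(a)$ iff $\widehat{\mathcal A},\mathcal O\models q_T(a)$. This translates membership queries. Every hypothesis $p$ of our algorithm satisfies $p\sqsubseteq_{\mathcal O'}q_T$, and hence $p\sqsubseteq_{\mathcal O'}\widehat p\sqsubseteq_{\mathcal O}q_T$. So either $\widehat p$ is correct, or a counterexample to $\widehat p$ is also one to $p$.

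## B Proofs for Section 3

*Proof of Lemma 2.* We first show that the critical traces are exactly those spelled by nonempty paths from initial vertices.

Given such a path $(t_i,c_i,c_i')_{i\le m}$, form the context $C$ from the $c_i$. The edge conditions give $C[t_m]\sqsubseteq_{\mathcal O}C[c_m']\sqsubseteq_{\mathcal O}c_0'=t_0$. The path-shaped ABox labeled $c_0,\dots,c_m$ is saturated and satisfies $C[\top]$. Since $c_0\subsetneq t_0$, we get $C[\top]\not\sqsubseteq_{\mathcal O}t_0$.

Conversely, let $C$ witness criticality, and let $c_0,\dots,c_m$ be the labels in the saturation of $C[\top]$. Then $c_i\subseteq t_i$ and $c_0\neq t_0$. Put $c_m'=t_m$ and $c_i'=\mathsf{tp}(c_i\sqcap\exists r_{i+1}.c_{i+1}')$, so that $c_i\subseteq c_i'\subseteq t_i$. The path labeled $c_0',\dots,c_m'$ is saturated, since no $r_i^-$ is forward. It satisfies $C[t_m]$, so $c_0'=t_0$. This gives the required path.

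Concatenating the two closed paths at a fork in all possible ways yields $2^k$ critical traces with a common role word of length $O(k)$.

Suppose now that there is no fork, and consider a reachable strongly connected component. Two paths in it with the same endpoints and role word spell the same trace, since otherwise appending a return path would give a fork. For a given role word, a trace is therefore determined by the endpoints of its path and by the component-changing edges with their positions. If the graph has $k$ vertices, there are fewer than $k$ such edges, so $\mathsf{amb}_{\mathcal O}(n)=O(n^k)$.

Finally, vertices have polynomial size and edges are decidable in polynomial time. A fork can thus be guessed step by step in polynomial space, following both closed paths simultaneously. Savitch's theorem completes the proof. ∎

## C Proofs for Section 4

We repeatedly use the following fact.

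$(\ast)$ Deleting individuals from a saturated ABox leaves it saturated. From the universal model, it removes only these individuals and their anonymous trees.

*Proof of Lemma 3.* Let $(\mathcal A,a)$ be the input. We maintain a number $k$ and a tree $P$ of depth at most $k$, with a label-preserving homomorphism to $\mathcal A$ that sends the root to $a$. Let $P^k$ be $P$ with a fresh copy of $\mathcal A$ glued to every node of depth $k$, at the image of that node. Initially $k=0$, so $P^k$ is positive. While $P$ has a node of depth $k$, do the following.

1. Give each such node, with image $b$, an $R$-child with image $b'$ for every edge $R(b,b')$ of $\mathcal A$, with $R$ possibly inverse. Increase $k$.
2. Delete proper subtrees of $P$ as long as $P^k$ stays positive.

Step 1 preserves positivity. Call an individual of the new ABox *complete* if it is a tree node of depth at least the old $k$ or lies in a copy of $\mathcal A$. A complete individual has a complete neighbor for every edge at its image. Relate each old individual to all complete individuals with the same image, and each tree node of smaller depth to itself. This is a label-preserving simulation for roles and their inverses. It extends to the universal models by appending equal traces, so it preserves ELIQs.

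After Step 2, every node of $P$ is in the image of every match of $q_T$, by $(\ast)$ and the connectedness of $q_T$. So $P$ has at most $n$ nodes, and the loop ends after at most $n$ rounds. At that point $P^k=P$ is minimal. ∎

*Proof of Lemma 4.* Suppose that a match of a positive ELIQ $p'$ misses the variable $y$ of $p$. Let $p^-$ be $p$ without $p_y$. By $(\ast)$, $p^-\sqsubseteq_{\mathcal O}p'\sqsubseteq_{\mathcal O}q_T$, contradicting minimality.

Along the sequence, the number of variables is thus nondecreasing and at most $n$. If it is the same for $p_i$ and $p_{i+1}$, a match of $p_{i+1}$ in $\mathcal U_{p_i}$ is a bijection of the variables. It embeds the $\sqsubseteq^*$-closure of $p_{i+1}$ into that of $p_i$. It is not an isomorphism because $p_{i+1}\not\sqsubseteq_{\mathcal O}p_i$. So the number of atoms in the closure, which is at most $2n|\Sigma|$, strictly decreases. ∎

*Proof of Lemma 5.* Mapping skeleton nodes by $\cdot^\downarrow$ and copies to their originals is a homomorphism from $\mathcal G_E$ to $\mathcal U_p$. Extend it to $\rho:\mathcal U_{\mathcal G_E}\to\mathcal U_p$.

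Suppose that $h$ is a match of $p$ at a root. By Lemma 4, $\sigma=\rho\circ h$ permutes the variables of $p$. Both $h$ and $\sigma$ are also homomorphisms on the $\sqsubseteq^*$-closure of $p$. Composing $h$ with a suitable power of $\sigma$, we may assume that $\rho\circ h$ is the identity. In particular, $h$ is injective.

Let $x$ be a deepest variable that is mapped to a skeleton node. This node lies over $x$ and its label includes $\tau(x)$, so it is a cut node $[x,y]$. Then $h(y)$ is an $R_y$-neighbor of $[x,y]$ with $\rho(h(y))=y$. It is not a skeleton node, by the choice of $x$. It is not a copy, by the exception in Step 2. So it is an anonymous child of $[x,y]$.

By injectivity, $h$ maps all of $p_y$ into the anonymous tree of $[x,y]$. This tree depends only on $\tau(x)$, so it is also present at $x$ after $p_y$ is deleted from $p$. The deletion thus leaves an equivalent ELIQ, contradicting minimality. ∎

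*Proof of Lemma 6.* Write $q=q_T$, and let $f$ be a match of $q$ in $\mathcal U_p$. Let $g$ be a homomorphism from $q$ to the given model that sends the root to an element not satisfying $p$. Let $\theta(z)\in\Theta$ be the label of $g(z)$. For every edge $S(z,z')$ of $q$, the triple $(\theta(z),S,\theta(z'))$ is compatible. Below, "holds" refers to the universal model of $\mathcal G_E^+$.

*Claim 1.* Let $f(z)=d$, and let $v=\langle d,\theta(z)\rangle$ be a skeleton node. Assume that $\mathsf{out}(r,\tau(y))\subseteq\theta(z)$ for every atom $r(d,y)$ of $p$ with $r$ forward. Then $q_z$ holds at $v$.

We use induction on the height of $q_z$. The concept names at $z$ belong to $\tau(d)\cap\theta(z)\subseteq\lambda(v)$. Let $S(z,z')$ lead to a child, and put $e=f(z')$. If $(\lambda(v),S,\tau(e))$ is compatible, Step 2 provides a neighbor at which $q_{z'}$ holds.

Otherwise $\mathsf{out}(S,\tau(e))\not\subseteq\lambda(v)$, since the other inclusion follows from $\lambda(v)\subseteq\tau(d)$. As $\mathsf{out}(S,\tau(e))\subseteq\tau(d)$, this set is not included in $\theta(z)$. Hence $S$ is forward. By the assumption and Lemma 1(3), $e$ is an anonymous child of $d$. There are two cases.

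- If $d\in E$, then (C) creates $\langle e,\theta(z')\rangle$ as an $S$-successor of $v$. The induction hypothesis applies, as its assumption is vacuous for anonymous elements.
- If $d\notin E$, then $d$ is open. Componentwise intersections of compatible triples are compatible, so $z''\mapsto\tau(f(z''))\cap\theta(z'')$ maps $q_{z'}$ homomorphically to $\mathcal K_d$. The triple $(\lambda(v),S,\tau(e)\cap\theta(z'))$ is compatible as in (C), so the stub contains the required edge.

This proves Claim 1. Put $\mathsf{in}(x_0)=\emptyset$, and $\mathsf{in}(y)=\mathsf{out}(R_y^-,\tau(x))$ if $y$ is a child of $x$ in $p$. Note that $\mathsf{in}(y)\subseteq\tau(y)$.

*Claim 2.* Let $f(z)=x$ be a variable of $p$. Assume that $g(z)$ does not satisfy $p_x$ and that $\mathsf{in}(x)\subseteq\theta(z)$. Then $q_z$ holds at a skeleton node $v$ over $x$ with $\tau(x)\cap\theta(z)\subseteq\lambda(v)$.

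We again use induction. Call a child $y$ of $x$ *missing* if $g(z)$ does not satisfy $\exists R_y.p_y$.

Suppose first that there is a missing $y$ such that $R_y$ is forward or $\tau(x)\subseteq\theta(z)$. In both cases $\mathsf{in}(y)\subseteq\mathsf{out}(R_y^-,\theta(z))$. Take $v=[x,y]$. Step 2 handles every edge $S(z,z')$ to a child, except when $f(z')=y$ and $S\sqsubseteq^*R_y$.

In that case $g(z')$ is an $R_y$-successor of $g(z)$. So it does not satisfy $p_y$, and $\mathsf{in}(y)\subseteq\theta(z')$. By induction, $q_{z'}$ holds at a node $v'$ over $y$ with $\mathsf{in}(y)\subseteq\lambda(v')$. Hence (B) adds $R_y(v,v')$. This edge is an $S$-edge because $S(x,y)\in\mathcal U_p$ implies $R_y\sqsubseteq^*S$.

Suppose next that there is no such $y$. Then $\tau(x)\not\subseteq\theta(z)$, since $g(z)$ does not satisfy $p_x$. So $\langle x,\theta(z)\rangle$ exists. The assumption of Claim 1 holds for children of $x$ because no forward child is missing. It holds for the parent because $\mathsf{in}(x)\subseteq\theta(z)$. Claim 1 now proves Claim 2.

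Applied to the root of $q$, Claim 2 shows that $\mathcal G_E^+$ is positive at some root, for every $E$. ∎

*Proof of Lemma 7.* We first relate weak nodes to critical traces.

*Claim.* If a weak node $v$ lies over $d=xr_1t_1\cdots r_mt_m$ with $m\geq1$, then $\tau(x)r_1t_1\cdots r_mt_m$ is critical.

We show the following by induction on $m\geq0$. For every type $\mu$ with $\lambda(v)\subsetneq\mu\subseteq\tau(d)$, there is a path of weak nodes $v_0,\dots,v_m=v$ with $v_0$ over $x$ such that $C[\mu]\sqsubseteq_{\mathcal O}\tau(x)$. Here $C$ is the context with $c_i=\lambda(v_i)$, and $C[X]=X$ if $m=0$.

For $m=0$, maximality in (A) gives $\mu=\tau(x)$. For $m>0$, maximality in (C) gives a predecessor $v'$ of $v$ with $\mathsf{out}(r_m,\mu)\not\subseteq\lambda(v')$. Then $\mu'=\mathsf{tp}(\lambda(v')\sqcap\exists r_m.\mu)$ satisfies $\lambda(v')\subsetneq\mu'\subseteq\tau(v'^{\downarrow})$. Apply the induction hypothesis to $v'$ and $\mu'$.

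Now take $\mu=t_m$. In the model $\mathcal U_{\mathcal G_E}$, the node $v_0$ satisfies $C[\top]$ but not $\tau(x)$. This proves the claim.

Next, let $d=xr_1t_1\cdots r_mt_m$ be expanded. Let $\mathcal H$ be the ABox that became positive when $\mathcal K_d$ was added, and take a match $h$ of $q_T$ in $\mathcal U_{\mathcal H}$.

We may assume that a branch of $q_T$ that enters a stub stays in that stub and its anonymous trees. Indeed, sending each individual to its label is a homomorphism from $\mathcal H$ to any of its stubs $\mathcal K_{d'}$, and it fixes $\mathcal K_{d'}$. It extends to the universal models. We compose it with $h$ on each subtree whose root is the first variable on its branch to enter a stub.

By $(\ast)$, $h$ must still meet $\mathcal K_d$. So some variable $z$ is mapped to a weak node over $d$, and the path to $z$ is mapped into $\mathcal U_{\mathcal G_E}$. Applying $\rho$ from Lemma 5 gives a walk from $x_0$ to $d$ in the tree $\mathcal U_p$. In particular, $m\le n$.

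Evaluate walks in the free group on the forward roles, reading $r^-$ as $r^{-1}$ and all other roles as $1$. An edge of $\mathcal U_p$ that carries a forward role carries no other role name, so the value of a walk depends only on its endpoints. The value of the path to $z$ thus equals the value of the path from $x_0$ to $x$, times $r_1\cdots r_m$.

Hence $x$ and $z$ determine the role word. There are at most $n^2$ such pairs, and by the claim each allows at most $\mathsf{amb}_{\mathcal O}(n)$ elements $d$.

The skeleton has at most $n+(n+|E|\cdot\|\mathcal O\|)\cdot|\Theta|$ nodes. Its labels can be found greedily, by trying to add each concept name and closing under $\mathsf{tp}$. Steps 2 and 3 add polynomially many copies of polynomial size. ∎

## D Proofs for Section 5

*Proof of Lemma 8.* For Point 1, let $a$ satisfy $M[X]$, with witnesses $y_1,\dots,y_k,y$ for its conjuncts. If $y$ satisfies $G$, then $a$ satisfies $M[G]$. If $y$ satisfies $Q_j$, then $y_j$ satisfies $D_j$ via $a$ and $y$. So $y_j$ satisfies $G\sqcap D$, and again $a$ satisfies $M[G]$.

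For Point 2, let $\mathcal S$ be the tree formed by the $s$-edges of $M[X]$. It has the root $a$, the nodes $y_1,\dots,y_k,y$ at depth 1, their private $s$-predecessors at depth 2, and the roots of detectors at depth 3. At each node, attach a universal model of the $s$-free concept placed there, which is $\top$, $G$, $X$, or a detector. We call it the *block* of the node. Since $\mathcal O$ does not constrain $s$, the result is a universal model of $M[X]$.

The elements that share an $s$-predecessor with $y_j$ are $y_1,\dots,y_k,y$ and roots of detectors $Q_i$ with $i\neq j$. None of them satisfies $Q_j$. So $y$ is the only $s$-successor of $a$ that satisfies $D$. If $a$ satisfies $M[Y]$, then $y$ satisfies $Y$, and thus $X\sqsubseteq_{\mathcal O}Y$. ∎

*Proof of Lemma 9.* We may assume that there is a set $\Pi$ of $\mathsf{amb}_{\mathcal O}(n)$ critical traces with first type $t_0$ and role word $r_1\cdots r_m$, where $m\le n$. Put $G=t_0$. For $1\le i<m$ and incomparable $r_i$-fillers $t,t'$, consider the concept
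$$\exists r_1\cdots\exists r_m.\big(\exists r_m^-\cdots\exists r_{i+1}^-.t\ \sqcap\ \exists r_m^-\cdots\exists r_{i+1}^-.t'\big).$$
Discard the unsatisfiable ones, and successively discard any that is subsumed by another remaining one. The rest are the detectors. There are $O(n)$ of them, each of size $O(n)$, so $M[G]$ has size $O(n^3)$.

The guard implies no detector. By Lemma 1(3), a match in $\mathcal U_G$ would send both upward paths to the same element. Its label would be an $r_i$-filler that includes $t$ and $t'$, contradicting single inheritance.

For $\pi=t_0r_1t_1\cdots r_mt_m\in\Pi$ with witnessing context $C_\pi$, put
$$W_\pi=C_\pi\big[\exists r_m^-.(t_{m-1}\sqcap\exists r_{m-1}^-.(t_{m-2}\sqcap\cdots\exists r_1^-.t_0\cdots))\big].$$
Folding $W_\pi$ onto $\pi$ shows $G\sqsubseteq_{\mathcal O}W_\pi$. So $W_\pi$ is satisfiable and implies no detector.

Moreover, $W_\pi\not\sqsubseteq_{\mathcal O}G$. To see this, saturate $C_\pi[\top]$ and attach the upward path labeled $t_{m-1},\dots,t_0$ at its end. The connecting edge is compatible because the last label is included in $t_m$ and $r_m^-$ is not forward. The resulting ABox is saturated and satisfies $W_\pi$, and its root label does not include $t_0$.

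*Claim.* If an individual $y$ of a satisfiable ABox $\mathcal A$ satisfies neither $G$ nor a detector, then it satisfies $W_\pi$ for at most $\|\mathcal O\|\cdot|\mathsf{ind}(\mathcal A)|$ traces $\pi\in\Pi$.

For each such $\pi$, fix a match and let $e_\pi$ be the image of the hole of $C_\pi$. If $e_\pi$ were anonymous, it would have only one $r_m$-predecessor, by Lemma 1(3). The downward path would then pass through an element that satisfies $t_{m-1}$, and hence $\exists r_m.t_m$. So $y$ would satisfy $C_\pi[t_m]$ and thus $G$. Hence $e_\pi$ is an individual.

Suppose that $e_\pi=e_{\pi'}$ and that $\pi,\pi'$ first differ at a position $i<m$. Then $(r_i,t_i)$ and $(r_i,t_i')$ are distinct successors of one type, so $t_i$ and $t_i'$ are incomparable. Thus $y$ satisfies a detector, a contradiction. Traces with the same $e_\pi$ therefore differ only in their last filler, which proves the claim.

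By Lemma 8(2), $M[G]\sqsubseteq_{\mathcal O}M[W_\pi]\not\sqsubseteq_{\mathcal O}M[G]$. For each $\pi$, a unique characterization of $M[G]$ must therefore contain a negative example $(\mathcal A,a)$ that satisfies $M[W_\pi]$. Negative examples are satisfiable, and all $s$-successors in $\mathcal U_{\mathcal A}$ are individuals. By Lemma 8(1) and the claim, one example serves at most $\|\mathcal O\|\cdot|\mathsf{ind}(\mathcal A)|^2$ traces. So the characterization has at least $\sqrt{|\Pi|/\|\mathcal O\|}$ individuals in total. ∎

## E Proofs for Section 6

Here universal models are those produced by the usual chase for $\mathcal{EL}$. Every anonymous element is created by Axiom (1) or (7), and so has a mode.

We first check the assumptions on masks. A *$K$-tree* at an element is an infinite binary $r$-tree below it. Its nodes are labeled $K$, and also $A_b$ if $K=L_b$. Left children are additionally labeled $B_0$ and right children $B_1$.

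Let $\mathcal V$ consist of a root and $n$ infinite $o$-paths leaving it. All these elements have label $Z$ and a $Z$-tree. Node $i\geq1$ of path $j$ also has both letters if $i\neq j$, and $F$ if $i\geq j$. Then $\mathcal V$ is a model of $\mathcal O^*$ and contains an element satisfying $G$. Its root satisfies $N$ but no $X_u$, since path $j$ has no letter at node $j$.

As $\mathcal V$ is a directed tree with no element in both $B_0$ and $B_1$, no detector holds anywhere in it. So neither $G$ nor $N$ implies a detector. Finally, each detector, viewed as an interpretation, is a model of $\mathcal O^*$. Comparing path lengths shows that its root satisfies no other detector.

*Proof of Lemma 10.* Point 2 follows from Lemma 8(2) and the properties of $\mathcal V$. The disconnected individual is irrelevant to ELIQs.

*Point 1.* We work in the universal model of the example $(\mathcal A,a)$. If $a$ satisfies $M[G]$, it satisfies all targets, so assume that it does not.

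Call an element *bare* if it has no mode and satisfies no $J_j$. By Axiom (2), a bare element and everything reachable from it along $r$ are individuals. If matches of $W_u$ and $W_{u'}$ at a bare element ended in the same individual and $u_j\neq u_j'$, that element would satisfy $J_j$. So at most $m^2$ of the concepts $W_u$ hold at bare elements.

If the example satisfies more than $m^2$ targets, it thus satisfies some $q_u$ such that $W_u$ holds at no bare element. By Lemma 8(1), $a$ has an $s$-successor $y$ that satisfies $X_u\sqcap D$, but neither $G$ nor a detector. Fix a match of $X_u$ at $y$. The images of the non-root nodes on its $o$-paths satisfy $W_u$ and no $J_j$, so they all have a mode.

We show that $y$ does not satisfy $Z$. Otherwise, let $y=e_0,e_1,\dots,e_n$ be the image of the last conjunct of $X_u$, and let $i$ be maximal such that $e_0,\dots,e_i$ satisfy $Z$. If $i=n$, then $e_i$ satisfies $F$. If $i<n$, then $e_{i+1}$ has mode $L_0$ or $L_1$, and $e_i$ satisfies $F$ by Axiom (5). Axiom (6) propagates $F$ back to $y$. So $y$ satisfies $G$, a contradiction.

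By Axiom (4), none of these images satisfies $Z$. Choose $w$ such that node $j$ of the $j$-th path of $\Gamma$ is mapped to an element with mode $L_{w_j}$. If $u'_j=w_j$, the image of that path witnesses the last conjunct of $X_{u'}$. Since modes imply $W_{u'}$, $y$ satisfies $X_{u'}\sqcap D$ for every $u'$ other than the complement of $w$. So $a$ satisfies all the corresponding targets.

*Point 3.* Let $\mathcal V_w$ be the tree $Y_w$ with the letter $A_{w_i}$ and an $L_{w_i}$-tree added at node $i$ of every path. It is a model of $\mathcal O^*$. Let $\mathcal I_w$ be the model of $M[Y_w]$ built on the tree $\mathcal S$ as in the proof of Lemma 8, with block $\mathcal V_w$ at $y$. Let $\mathcal J$ be the universal model of $M[N]$, built in the same way.

A CQ satisfied by all $M[Y_w]$ maps to the direct product $\prod_w\mathcal I_w$, with its answer variable sent to $(a,\dots,a)$. Components of the CQ without the answer variable map to the extra individual of $\mathcal N$. It therefore suffices to map the component of $(a,\dots,a)$ in the product to $\mathcal J$, preserving roots.

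The $s$-edges of this component join tuples $\bar\sigma=(\sigma_w)_w$ of nodes of $\mathcal S$, and all depths within one tuple have the same parity. Removing these edges leaves disjoint connected parts $\mathcal B(\bar\sigma)$. Each lies in the product of the blocks of the $\sigma_w$.

Given $\bar\sigma$, select the lexicographically first $w$ for which $\sigma_w$ lies in the subtree of one of $y_1,\dots,y_k$. If there is none, select $w=0^n$. Let $f(\bar\sigma)$ be the ancestor of $\sigma_w$, possibly $\sigma_w$ itself, whose depth is the minimum depth occurring in $\bar\sigma$.

The map $f$ preserves each edge $s(\bar\sigma,\bar\sigma')$. If $\bar\sigma$ contains $a$, then $f(\bar\sigma)=a$ and $f(\bar\sigma')$ has depth 1. Otherwise all $\sigma_w$ have depth 2, and the same $w$ is selected for both tuples. Then $f(\bar\sigma)=\sigma_w$, and $f(\bar\sigma')$ is its parent or its child. Both are $s$-successors of $\sigma_w$.

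It remains to map $\mathcal B(\bar\sigma)$ to the block of $f(\bar\sigma)$ in $\mathcal J$, preserving roots. If $f(\bar\sigma)$ does not have depth 1, it is itself a coordinate of $\bar\sigma$, and we project. If some coordinate is among $y_1,\dots,y_k$, then so is $f(\bar\sigma)$, and we project to that coordinate.

In the remaining case, $f(\bar\sigma)$ has depth 1, some coordinate is $y$, and all others are $y$ or have depth 3. Since $G\sqsubseteq_{\mathcal O^*}N$, it is enough to map $\mathcal B(\bar\sigma)$ to the universal model of $N$.

- *Some coordinate has depth 3.* Then $B_0$ and $B_1$ are the only concept names in $\mathcal B(\bar\sigma)$. Project to a factor $\mathcal V_w$. With all other concept names erased, $\mathcal V_w$ maps to the universal model of $N$.

- *All coordinates are $y$.* Then $\mathcal B(\bar\sigma)$ is a directed tree with an unlabeled root. It has one $o$-path for each function $\varphi:\{0,1\}^n\to\{1,\dots,n\}$, formed from path $\varphi(w)$ of each $\mathcal V_w$. No mode occurs, because each $w_i$ takes both values. For the same reason, the $r$-descendants of path nodes carry at most one name, which is $B_0$ or $B_1$. So they map into $Z$-trees. The name $F$ occurs only at the ends of the paths.

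  For each $\varphi$ there is an $i$ such that $w_i$ takes both values on $\varphi^{-1}(i)$. Otherwise, let $w_i^*$ be a value that is not taken, for every $i$. Then $w^*$ gives a contradiction at $i=\varphi(w^*)$.

  For such an $i$, node $i$ of the path for $\varphi$ has no letter. Path $i$ of $N$ has both letters at all other nodes, so we map the path for $\varphi$ to it.

This completes the homomorphism. ∎
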